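# Spurious Network Effects in GNAR Models with Distribution-based Weights: Sharp Thresholds and Valid Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights of a network autoregression are sometimes computed from the series being modelled. Weights that compare only marginal distributions appear safe, because they ignore time order. We show that they can create a network effect out of pure noise. Suppose that the generalised network autoregressive model with inverse Wasserstein distance weights is fitted to $N$ independent white noise series of length $T$, on a graph of degree $k$. Nominal inference breaks down once $Nk$ outgrows $T$, and the estimated network coefficients vanish if and only if $k/T\to0$. When $k$ is comparable to $T$, they are positive at every lag and the distance exponent has an interior optimum. When $k/T\to\infty$, their sum tends to one. Small node-specific levels also make the fitted model beat autoregressive benchmarks out of sample. We then give a remedy. If node intercepts are included and short end segments are left out of the regression, *every* network computed from the empirical marginals can be treated as fixed when testing for network effects. This holds for independent, serially dependent, heterogeneous series and any polynomial growth of $N$, without sample splitting or any condition on the network.

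*Keywords:* network time series; spurious regression; Wasserstein distance; data-driven network; post-selection inference.

## 1. Introduction

A large panel of short time series cannot support an unrestricted vector autoregression. The generalised network autoregressive (GNAR) model [2] and the network vector autoregression (NAR) [3] instead regress each series on its own past and on a weighted average of its neighbours' past. Large network coefficients, together with better forecasts than univariate models give, are then read as evidence that the series carry information about one another.

Liu, Nason, Das and Grebby [1] introduced the GNARID model, whose weights are proportional to $d_{n,m}^{-\lambda}$ with an estimated exponent $\lambda$. When distances are unavailable, they construct $d_{n,m}$ from the Wasserstein distance between the empirical marginal distributions of series $n$ and $m$. They prove consistency for fixed $N$ and a non-zero network effect. Their application has $N=220$ and $T\le43$, and its inference treats the distances as known. This raises the question of when a network learned from the marginals can be treated as given.

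Imperfectly known networks have been studied in several settings. Weights determined by endogenous covariates are treated in [4], dense and possibly endogenous measurement error in [5], and repeated noisy reports of a network in [6]. The test in [7] uses covariates as instruments and avoids the network altogether. Dense neighbourhoods are known to weaken identification [8], and node-specific effects are known to matter in graph-based forecasting [9]. To the best of our knowledge, the fixed-$N$ consistency result of [1] is the only theory for weights built from the empirical marginals of the outcomes.

We answer the question, under the hypothesis of independent series, in two parts. Theorem 3.1 describes the global least squares estimator of [1] on white noise. The table assumes zero-mean noise, $k\to\infty$ and polynomial growth of $N$.

| Regime | Behaviour of the fit |
|---|---|
| $Nk\ll T$ | The usual $\chi^2$ limit holds for any exponent chosen from the marginals. |
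| $k\ll T\ll Nk$ | The network coefficients vanish, but the test statistic diverges. |
| $k\asymp T$ | The network coefficients are positive and bounded away from zero. |
| $k\gg T$ | The network coefficients sum to one: a spurious unit root. |

Theorem 3.2 shows that a small change to the regression removes the problem for every rule that turns marginal distributions into a network. Its proof rests on a property of autoregressions that may be useful elsewhere: conditioning on all the order statistics preserves stationarity, up to an error exponentially small in the distance from the ends of the sample.

The bias in Theorem 3.1 is related to the incidental parameter bias of dynamic panels [10], although here intercepts are the cure rather than the cause. The limit of one recalls the mechanical unit coefficient in a regression on group means [11]. For exchangeable observations, it is known that permutation-invariant statistics may be used to select hypotheses [12]. Serial dependence destroys exchangeability, and this is the main difficulty in Theorem 3.2. We overcome it by combining Markov chain splitting [13] with exchanges of path segments, as in [14, 15], and with averaging over time shifts, as in shift tests [16].

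### 1.1 Notation

All limits are taken as $T\to\infty$, with the lag order $p\ge1$ fixed. Positive constants $c,C$ may change between occurrences and do not depend on $N$, $T$ or the node. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|_1$ for the norm of $L^1(\mathbb R)$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. A prime denotes transposition and $\mathbf 1$ is a vector of ones. We write $a=O^*(b)$ if $a/b=O_p(T^\eta)$ for every $\eta>0$.

## 2. GNAR with Marginal Networks

We observe $\mathbf X_t=(X_{t,1},\dots,X_{t,N})'$ for $t=1,\dots,T$. For a weight matrix $W=(w_{n,m})$, the GNAR$(p,[1,\dots,1])$ regression is

$$
\mathbf X_t=\sum_{j=1}^p(\alpha_j\mathbf X_{t-j}+\beta_jW\mathbf X_{t-j})+\text{error}. \tag{2.1}
$$

We study this regression when there is no dependence between the series.

**Assumption 1.** We have $2\le N\le T^C$ and

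$$
X_{t,n}=\mu_n+\xi_{t,n},\qquad \xi_{t,n}=\sum_{j=1}^p\alpha_j^0\xi_{t-j,n}+\epsilon_{t,n},
$$

where $\xi$ is stationary and $1-\sum_j\alpha^0_jz^j\ne0$ for $|z|\le1$. The innovations are independent of one another and of the levels $(\mu_n)$. The innovation $\epsilon_{t,n}$ has mean zero, variance $\sigma_n^2$ and a density $f_n$ with $c\le f_n\le C$ on $[-c,c]$. For every $q$, $\|\epsilon_{t,n}\|_q\le C_q$.

Write $\operatorname{Cov}(\xi_{t,n},\xi_{t-j,n})=\sigma_n^2\gamma(j)$ and $\Gamma=(\gamma(i-j))_{i,j=1}^p$, which is positive definite. Let $\hat F_n$ and $\bar X_n$ be the empirical distribution function and the mean of series $n$. Let $\mathcal O$ be the $\sigma$-field generated by $\hat F_1,\dots,\hat F_N$ and the levels.

**Definition 2.1 (Marginal network).** A *marginal network* is a non-zero $\mathcal O$-measurable $N\times N$ matrix with zero diagonal.

This covers weights, thresholded graphs, nearest-neighbour graphs and clusterings based on any distance between the $\hat F_n$. The main example is the construction of [1]. Given a graph $\mathcal G$ without isolated nodes, write $m\sim n$ for adjacency and put

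$$
V_{n,m}=\sqrt T\,|\hat F_n-\hat F_m|_1,\qquad M=\max_{m\sim n}V_{n,m},\qquad
w_{n,m}(\lambda)=\frac{(1+V_{n,m}/M)^{-\lambda}}{\sum_{q\sim n}(1+V_{n,q}/M)^{-\lambda}} \tag{2.2}
$$

for $m\sim n$. The maximum is over all edges, and all other weights are zero. Here $V_{n,m}/\sqrt T$ is the empirical 1-Wasserstein distance. We call the resulting matrix $W(\lambda)$, and define $W(\infty)$ by continuity.

The following lemma describes what conditioning on a marginal does to the dynamics of one series.

**Lemma 2.1.** *Under Assumption 1, let $1\le K<T/2$ and $J=\{K+1,\dots,T-K\}$. For every $n$, the laws of*

$$
\big(\hat F_n,(X_{t,n})_{t\in J}\big)\quad\text{and}\quad\big(\hat F_n,(X_{t+1,n})_{t\in J}\big)
$$

*are within total variation distance $Ce^{-cK}$.*

The exponential rate allows us to sum the error over polynomially many nodes. Fix $\delta\in(0,1)$ and let $L=\lceil T^\delta\rceil$. The *trimmed window* is $\{L+1,\dots,T-L\}$, and the *full window* is $\{p+1,\dots,T\}$.

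For a window $\mathcal T$ of size $T_0$ and $0\le j\le p$, let $x_n^j$ be the vector $(X_{t-j,n})_{t\in\mathcal T}$ with its average subtracted. For a non-random array $a=(a^{ij}_{n,m})$, indexed by $0\le i,j\le p$ and $n\ne m$, define

$$
R^{ij}_{n,m}=T_0^{-1/2}\langle x_n^i,x_m^j\rangle,\qquad S(a)=\sum a^{ij}_{n,m}R^{ij}_{n,m}.
$$

**Proposition 2.1.** *Under Assumption 1, use the trimmed window or, if $\alpha^0=0$, either window. For every integer $r\ge1$, we have $\sup_{\|a\|\le1}|\mathbb E\,S(a)^r|\le C_r$ and*

$$
\sup_{\|a\|\le1}\big|\mathbb E\{S(a)^r\mid\mathcal O\}-\mathbb E\,S(a)^r\big|\overset{p}{\to}0 .
$$

Because of the supremum, $a$ may be chosen after seeing the marginals. The centred cross-covariances therefore behave as though the network had been computed from an independent copy of the data.

## 3. Coefficient Estimation

### 3.1 Asymptotic Properties without Intercepts

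The estimator of [1] is not centred. It is a global minimiser $(\hat\alpha,\hat\beta,\hat\lambda)$ of

$$
\mathrm{SSE}(\alpha,\beta,\lambda)=\sum_{t=p+1}^T\Big\|\mathbf X_t-\sum_{j=1}^p\{\alpha_j\mathbf X_{t-j}+\beta_jW(\lambda)\mathbf X_{t-j}\}\Big\|^2,
$$

where, as in the algorithm of [1], $\lambda$ ranges over $[0,\infty]$. Let $\hat\alpha(\lambda),\hat\beta(\lambda)$ be the minimisers for a given exponent. Let

$$
\Delta(\lambda)=\min_\alpha\mathrm{SSE}(\alpha,0,\lambda)-\min_{\alpha,\beta}\mathrm{SSE}(\alpha,\beta,\lambda).
$$

For unit noise variance, $\Delta(\lambda)$ is the usual statistic for testing $\beta=0$.

**Assumption 2.** Assumption 1 holds with $\alpha^0=0$. The innovations have a fixed common density $f$, with distribution function $F$, unit variance and $\mathbb Ee^{c|\epsilon|}<\infty$. The levels are independent $N(0,\tau^2/T)$ variables, for a fixed $\tau\ge0$. The graph $\mathcal G$ is non-random and $k$-regular, with $k\to\infty$.

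The case $\tau=0$ is pure white noise. Positive $\tau$ represents levels that are too small to be detected reliably in any one series. Put $\omega=1+\tau^2$.

To state the limits, let $\mathbb B$ be a Brownian bridge and $\varsigma$ an independent standard normal variable. Define

$$
Z=\mathbb B\circ F-\tau\varsigma f,\qquad Y=-\int Z(x)\,dx .
$$

Then $Z$ is a Gaussian element of $L^1(\mathbb R)$ and $Y\sim N(0,\omega)$. They are the weak limits of $\sqrt T(\hat F_n-F)$ and $\sqrt T\bar X_n$. For $\ell\ge0$ and $z\in L^1(\mathbb R)$, put

$$
\phi_\ell(z)=\mathbb Ee^{-\ell|z-Z|_1},\qquad
h_\ell(z)=\frac{\mathbb E\,Ye^{-\ell|z-Z|_1}}{\phi_\ell(z)},\qquad
q_\ell(z)=\frac{\phi_{2\ell}(z)}{\phi_\ell(z)^2},
$$

$$
A(\ell)=\mathbb E\,Yh_\ell(Z),\qquad B(\ell)=\mathbb E\,h_\ell(Z)^2,\qquad Q(\ell)=\mathbb E\,q_\ell(Z).
$$

**Lemma 3.1.** *The functions $A,B,Q$ are continuous on $[0,\infty)$, with $A(0)=0$ and $Q(0)=1$. For $\ell>0$ they satisfy $A>0$, $A^2<\omega B$ and $Q>1$. As $\ell\to\infty$, we have $A\to\omega$, $B\to\omega$ and $Q\to\infty$.*

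For $\kappa\in(0,\infty)$, define

$$
b(\ell)=\frac{A(\ell)}{B(\ell)+Q(\ell)/(p\kappa)},\qquad g(\ell)=A(\ell)b(\ell).
$$

By Lemma 3.1, $g$ extends continuously to $[0,\infty]$, vanishes at both ends, and lies in $(0,\omega)$ between them. Its maximum $g^*$ is therefore attained on a compact set $\Lambda\subset(0,\infty)$, on which $b$ is bounded away from zero.

**Theorem 3.1.** *Under Assumption 2, a global minimiser exists with probability tending to one, $\hat\alpha\overset p\to0$, and the following hold, with $\hat\ell=\hat\lambda/M$.*

*(i) If $Nk/T\to0$, then $\Delta(\lambda)\overset d\to\chi^2_p$ for every $\mathcal O$-measurable choice of $\lambda$. If $Nk/T\to\infty$, then $\Delta(\hat\lambda)\ge\Delta(M)\overset p\to\infty$.*

*(ii) If $k/T\to0$, then $\hat\beta\overset p\to0$.*

*(iii) If $k/T\to\kappa\in(0,\infty)$, then*

$$
\sup_{0\le\ell\le\infty}\Big|\frac{\Delta(\ell M)}N-g(\ell)\Big|\overset p\to0,\qquad
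\operatorname{dist}(\hat\ell,\Lambda)\overset p\to0,\qquad
\hat\beta_j-\frac{b(\hat\ell)}p\overset p\to0\quad(1\le j\le p).
$$

*Moreover, $k\|W(\hat\lambda)\|_F^2/N-Q(\hat\ell)\overset p\to0$. In contrast, $\hat\beta(\lambda)\overset p\to0$ for each fixed finite $\lambda$.*

*(iv) If $k/T\to\infty$, then $\hat\ell\overset p\to\infty$, $\Delta(\hat\lambda)/N\overset p\to\omega$ and*

$$
\hat\beta_1+\dots+\hat\beta_p\overset p\to1 .
$$

The mechanism can be seen from $\mathbf Y=(Y_n)_n$, where $Y_n=\sqrt T\bar X_n$. The proof shows that, to leading order, $\beta$ and $\lambda$ minimise

$$
\big\|\mathbf Y-(\mathbf 1'\beta)W(\lambda)\mathbf Y\big\|^2+T\|W(\lambda)\|_F^2\,\|\beta\|^2 .
$$

Series that are close in Wasserstein distance have close sample means. The neighbour average thus reproduces a node's own sample mean, which contains the responses being fitted. The second term is the cost of the noise in that average. It is of order $NT/k$ for spread-out weights, and it increases with $\lambda$.

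**Remark 3.1.** The exponent is unidentified when $\beta=0$, which already makes optimised test statistics non-standard [19]. That does not explain the theorem. For non-random distances, Lemma B.1 and the net in Lemma B.2 give $\mathbf Y'W\mathbf Y=O^*(\|W\|_F)$ uniformly in $\lambda$. The proof of Lemma B.4 then gives $\hat\beta\overset p\to0$ in regime (iii). Nor is the normalisation in (2.2) responsible: the proof is unchanged if $M$ is replaced by any larger $\mathcal O$-measurable quantity.

### 3.2 Valid Inference for General Marginal Networks

We now add an intercept for each node to (2.1), and fit on the trimmed window. The network is still computed from all $T$ observations. With $v_n^j=\sum_mw_{n,m}x_m^j$, the estimator $(\tilde\alpha,\tilde\beta)$ minimises

$$
\sum_{n=1}^N\Big\|x_n^0-\sum_{j=1}^p(\alpha_jx_n^j+\beta_jv_n^j)\Big\|^2 .
$$

Put $\hat\sigma_n^2=T_0^{-1}\|x_n^0-\sum_j\tilde\alpha_jx_n^j\|^2$, and define $p\times p$ matrices by

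$$
\hat\Psi_{ij}=\sum_n\langle v_n^i,v_n^j\rangle,\qquad
\hat\Omega_{ij}=\sum_n\hat\sigma_n^2\langle v_n^i,v_n^j\rangle,\qquad
\hat\Sigma=\hat\Psi^{-1}\hat\Omega\hat\Psi^{-1}.
$$

This sandwich covariance makes no allowance for the selection of $W$.

**Theorem 3.2.** *Under Assumption 1, the following hold.*

*(i) For every sequence of marginal networks, $\hat\Sigma^{-1/2}\tilde\beta\overset d\to N(0,I_p)$.*

*(ii) For the weights (2.2) on any graph without isolated nodes,*

$$
\sup_{0\le\lambda\le\infty}\|W(\lambda)\|_F\,\|\tilde\beta(\lambda)\|=O^*(T^{-1/2}).
$$

*In particular, $\tilde\beta\overset p\to0$ however the exponent is chosen.*

Part (i) requires no sparsity, smoothness or convergence of the network. In part (ii), a $k$-regular graph gives the rate $O^*(\sqrt{k/(NT)})$ in every regime of Theorem 3.1. An exponent chosen by least squares is covered by (ii) but not by (i). For testing, one can use finitely many $\mathcal O$-measurable exponents with a Bonferroni correction.

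The next result shows that the intercepts and the trimming cost no local power.

**Corollary 3.1.** *Under Assumption 1, let the innovations be standard normal. Let $W^0$ be non-random and non-zero with zero diagonal, and suppose that the marginal network $W$ satisfies*

$$
\frac{\operatorname{tr}(W'W^0)}{\|W\|_F\|W^0\|_F}\overset p\to\varrho .
$$

*Consider the alternative that keeps the law of the levels and the first $p$ observations, and thereafter generates $\xi$ from (2.1) with $W^0$, $\alpha^0$, standard normal errors and $\beta=\vartheta/(\sqrt T\|W^0\|_F)$, for fixed $\vartheta\in\mathbb R^p$. Under this alternative, $\tilde\beta'\hat\Sigma^{-1}\tilde\beta$ converges in law to a $\chi_p^2$ variable with non-centrality $\varrho^2\vartheta'\Gamma\vartheta$.*

For $\varrho=1$, this is the limit for the score test that knows $W^0$, $\alpha^0$ and the levels.

**Remark 3.2.** Both the restriction to marginals and the trimming have a purpose. Take $p=1$, Gaussian innovations, zero levels and $\alpha^0_1=\alpha\ne0$.

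First let $N=2$, $w_{2,1}=0$ and $w_{1,2}=\operatorname{sign}\sum_t\xi_{t,1}\xi_{t,2}$, which is a correlation network. We have

$$
(1-\alpha^2)\sum_t\xi_{t,1}\xi_{t,2}=\sum_t(\epsilon_{t,1}\epsilon_{t,2}+\alpha\epsilon_{t,1}\xi_{t-1,2}+\alpha\epsilon_{t,2}\xi_{t-1,1})+O_p(1).
$$

The weight is therefore asymptotically correlated with $\sum_t\epsilon_{t,1}\xi_{t-1,2}$, and the limit in (i) acquires a non-zero mean.

Next use the full window. Gaussian conditioning gives

$$
\mathbb E(\langle x_n^0-\alpha x_n^1,x_m^1\rangle\mid\bar X_n,\bar X_m)=\{\alpha^3(1+\alpha)^{-2}+o(1)\}\bar X_n\bar X_m .
$$

For the marginal network $w_{n,m}=\operatorname{sign}(\bar X_n\bar X_m)$, $n\neq m$, the score has mean of order $N^2/T$. This exceeds its nominal standard deviation, of order $N\sqrt T$, once $N\gg T^{3/2}$.

## 4. Forecasting Error

One might expect a hold-out comparison to expose the spurious fit. It need not do so. For a forecast $\hat{\mathbf X}$ of $\mathbf X_{T+1}$, define the scaled excess error

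$$
\mathcal E(\hat{\mathbf X})=T\Big\{N^{-1}\mathbb E\big(\|\mathbf X_{T+1}-\hat{\mathbf X}\|^2\mid\mathbf X_1,\dots,\mathbf X_T\big)-1\Big\}.
$$

**Proposition 4.1.** *Under Assumption 2, let the innovations be Gaussian, $k/T\to\kappa\in(0,\infty)$ and $k/N\to0$. Put $\pi=g^*/\omega\in(0,1)$. Then $\mathcal E$ has the following limits in probability.*

| Forecast | Limit |
|---|---|
| Pooled AR$(p)$, or (2.1) with $W(\lambda)$ for a fixed finite $\lambda$, without intercepts | $\tau^2$ |
| GNARID with $(\hat\alpha,\hat\beta,\hat\lambda)$ | $(1-\pi)\tau^2+\pi$ |
| Each node's own sample mean | $1$ |

When $\tau>1$, estimating the exponent improves on AR, NAR ($\lambda=0$) and GNAR ($\lambda=1$), although the series are independent. The improvement is real, because the network acts as an indirect estimator of the levels. Whenever it occurs, however, the sample mean does better still.

## 5. Implications for the Brumadinho Application

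The ground displacement network in [1] has 220 nodes and edge density about 39%. Its mean degree is about 85, so $k/T\approx2$. Trends are removed by sub-zone, which leaves any pixel-specific levels in the data. The reported findings are:

- own-lag coefficients near zero ($0.030$ and $0.023$), with large network coefficients at both lags ($0.26$ and $0.36$);
- network coefficients below $0.06$ in modulus for $\lambda=0$ and $\lambda=1$;
- a U-shaped sum of squares, minimised at $\hat\lambda=12.4$;
- an effective number of neighbours, $1/\sum_mw_{n,m}^2$, equal to an intermediate fraction of the degree;
- a forecasting gain of 5.6% over AR, NAR and GNAR, which perform almost identically.

Theorem 3.1(iii) produces the first four patterns from independent series, and Proposition 4.1 produces the fifth. These patterns alone therefore do not establish that pixels carry information about one another.

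We have not reanalysed the data, and we do not claim that they satisfy Assumption 2 or contain no network effect. The agreement is qualitative. For example, the reported forecasting gain slightly exceeds the in-sample gain of about 4%, whereas in our model it is the smaller of the two. A useful check would be to repeat the comparison with pixel intercepts in every model.

## 6. Conclusion and Future Research

Without intercepts, inverse Wasserstein weights invalidate testing beyond $Nk\asymp T$ and estimation from $k\asymp T$ onwards. With intercepts and slight trimming, any marginal network can be used to test for network effects among independent autoregressions, at any polynomial dimension.

These results do not contradict the consistency theorem of [1], which concerns fixed $N$ and a non-zero network effect. Two questions remain open. The first is how to construct confidence intervals for $\beta$ and $\lambda$ under a fixed non-zero effect when $N\gg T$. The second is how to allow contemporaneously correlated innovations. In both cases the series can no longer be shifted one at a time, so another argument is needed.

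## Appendix A. Proofs

Auxiliary results are collected in Appendix B. Proposition 2.1 uses only Lemmas 2.1 and B.1.

### Proof of Lemma 2.1

Drop the node index, take $\mu=0$, and assume that $K$ is large.

*Step 1: marks at which the path can be cut.* Let $c_0\le f\le C_0$ on $[-c_0,c_0]$, and put $\upsilon=c_0/(1+\sum_j|\alpha_j^0|)$. Call $t\in[p,T-p]$ a *turn* if

$$
\xi_{t-p+1},\dots,\xi_t\in(-\upsilon,0),\qquad \xi_{t+1},\dots,\xi_{t+p}\in(0,\upsilon).
$$

Distinct turns are at least $2p$ apart. At a turn, $\Pi_t=\prod_{i=1}^pf(\epsilon_{t+i})$ lies in $[c_0^p,C_0^p]$. Attach an independent uniform variable to each time, and *mark* a turn $t$ if its variable is at most $c_0^p/\Pi_t$.

Let $f^{(p)}$ be the stationary density of $p$ consecutive values. The joint density of the path and its set of marks is

$$
f^{(p)}(\xi_1,\dots,\xi_p)\prod_{t=p+1}^Tf(\epsilon_t)
\prod_{\text{marked }t}\frac{c_0^p}{\Pi_t}
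\prod_{\text{unmarked turns }t}\Big(1-\frac{c_0^p}{\Pi_t}\Big).
$$

The only factors $f(\epsilon_s)$ that involve values on both sides of a mark $t$ are those in $\Pi_t$, and these cancel. The $2p$ values defining an unmarked turn never straddle a mark. Also, every stretch $(s,t]$ between two marks starts with $p$ values in $(0,\upsilon)$ and ends with $p$ values in $(-\upsilon,0)$.

Exchanging two disjoint stretches of this kind, together with their internal marks, therefore preserves the density. Being a permutation of coordinates, it also preserves Lebesgue measure and $\hat F$.

*Step 2: an exchange that shifts the middle.* Put $D=T-K$. Among the indices $i\in[p,K-p-1]$,

- let $s$ be the smallest for which $i$ and $i+D$ are both marked;
- let $t$ be the largest for which $i$ and $i+D+1$ are both marked.

Let $\mathcal A$ be the event that both exist and $s<t$. On $\mathcal A$, let $\Theta$ exchange the stretches $(s,t]$ and $(s+D,t+D+1]$. The second is one step longer. Hence the intervening stretch $(t,s+D]$, which contains $J$, moves one step to the right.

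After the exchange, the marks in $[1,s]$ and $[t+D+1,T]$ are unchanged. A time $i\in[t+1,s+D+1]$ is marked exactly when $i-1$ was marked before. So, in the new path and over the same range of indices,

- $s$ is the smallest $i$ for which $i$ and $i+D+1$ are both marked;
- $t$ is the largest $i$ for which $i+1$ and $i+D+1$ are both marked.

Thus $(s,t)$ can be recovered, and $\Theta$ is injective. By Step 1, it preserves probability on each set where $(s,t)$ is constant. For every measurable set $\mathcal B$,

$$
\mathbb P\{(\hat F,\xi_J)\in\mathcal B,\ \mathcal A\}=\mathbb P\{(\hat F,\xi_{J+1})\in\mathcal B,\ \Theta\mathcal A\}.
$$

The total variation distance is consequently at most $\mathbb P(\mathcal A^c)$.

*Step 3: the exchange is almost always possible.* Let $(d,\mathcal I)$ be either $(D,[K/4,K/2))$ or $(D+1,[K/2,3K/4])$. It suffices to show that, outside an event of probability $Ce^{-cK}$, some $i\in\mathcal I$ has $i$ and $i+d$ both marked.

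Let $\xi_i^{(1)}$ and $\xi_i^{(2)}$, $1\le i<K$, solve the autoregression from zero initial values, driven by $\epsilon_i$ and $\epsilon_{i+d}$ respectively. They are independent because $d\ge K$. By stability and Markov's inequality, outside an event of probability $Ce^{-cK}$ they are within $\upsilon/4$ of $\xi_i$ and $\xi_{i+d}$ for all $K/8\le i<K$.

Call $i$ a *success* if both auxiliary paths have the sign pattern of a turn at $i$, with all moduli in $(\upsilon/4,3\upsilon/4)$, and the uniform variables at $i$ and $i+d$ are below $(c_0/C_0)^p$. A success in $\mathcal I$ gives the required pair of marks.

Divide $\mathcal I$ into blocks of a fixed large length, and let $\nu_j$ be the norm of the joint $2p$-dimensional state at the end of block $j$. Stability gives

$$
\mathbb E(\nu_{j+1}\mid\text{past})\le\nu_j/2+C_1,
$$

with $C_1$ independent of the block length. If $\nu_j\le4C_1$, the next block contains a success with conditional probability at least some $c_1>0$. Indeed, a run of small innovations brings both states close to zero, after which the pattern requires only innovations in $[-c_0,c_0]$.

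Put $C_2=2C_1/c_1$. Treating $\nu_j\le4C_1$ and $\nu_j>4C_1$ separately gives, for some $\theta<1$,

$$
\mathbb E\big[(\nu_{j+1}+C_2)1\{\text{no success in block }j+1\}\mid\text{past}\big]\le\theta(\nu_j+C_2).
$$

Iterating over at least $cK$ blocks completes the proof. ∎

### Proof of Proposition 2.1

The levels cancel from $x_n^j$, so take them to be zero. Given $\mathcal O$, the series are independent.

Let $K=\lfloor L/2\rfloor$. By Lemma 2.1, moving the trimmed window of one series, with its lags, by at most $K$ steps changes its joint law with $\hat F_n$ by at most $CKe^{-cK}$. For white noise and the full window, read time modulo $T$, and the change is zero. By Cauchy–Schwarz, the mean of a function with bounded second moments then changes by less than any power of $T$. We call such quantities *negligible*.

Expand $S(a)^r$ into at most $CN^{2r}$ products $\Phi=R_1\cdots R_r$, with coefficients $a_1\cdots a_r$. Each factor involves two distinct nodes.

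*Step 1: products in which some node $n$ occurs once.* Such a product is linear in one vector $x_n^i$, so $\mathbb E\Phi=0$. For consecutive times in the window and its lags, let $\chi$ be the sign of $\mathbb E(\xi_{t+1,n}-\xi_{t,n}\mid\hat F_n)$. Then

$$
\mathbb E\big|\mathbb E(\xi_{t+1,n}-\xi_{t,n}\mid\mathcal O)\big|=\mathbb E\chi\xi_{t+1,n}-\mathbb E\chi\xi_{t,n}
$$

is negligible. Since $x_n^i$ is centred over the window, $\mathbb E\|\mathbb E(x_n^i\mid\mathcal O)\|$ is negligible too. By independence of the series, so is $\mathbb E|\mathbb E(\Phi\mid\mathcal O)|$. These products contribute $o_p(1)$ in total, uniformly in $\|a\|\le1$.

*Step 2: the remaining coefficients.* Over products in which every node that occurs does so at least twice,

$$
\sum|a_1\cdots a_r|\le C_r\|a\|^r. \tag{A.1}
$$

This is an instance of the generalised Hölder inequality [21]. To see it, fix the lags and the pattern of coincidences among the nodes, and sum over one node label at a time. Each label occurs in $d\ge2$ factors, and $\sum_n\prod_{i=1}^d|u_i(n)|\le\prod_{i=1}^d\|u_i\|$.

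It remains to show that $\mathbb E\Phi$ is bounded and that

$$
\max_\Phi|\mathbb E(\Phi\mid\mathcal O)-\mathbb E\Phi|\overset p\to0. \tag{A.2}
$$

*Step 3: averaging over shifts.* Let $\Phi(u)$ be the product obtained by moving the window of each participating node $n$ by $u_n\in\{1,\dots,K\}$. Let $\bar\Phi$ be the average over $u$. By stationarity and independence, $\mathbb E\bar\Phi=\mathbb E\Phi$. We claim that

$$
\operatorname{Var}\bar\Phi\le C(K^{-1}+T^{-1/2}). \tag{A.3}
$$

In every $L^q$, a shifted factor differs by $O(T^{-1/2})$ from its uncentred version

$$
\check R(u)=T_0^{-1/2}\sum_{t\in\mathcal T}\xi_{t+u_n-i,n}\,\xi_{t+u_m-j,m},
$$

which has mean zero. By the moving average representation, joint cumulants of one series decay geometrically in the diameter of their time indices. Cumulants involving different series vanish.

The product formula for cumulants [20, Theorem 2.3.2] expresses a joint cumulant of products as a sum, over partitions connecting all the products, of products of cumulants. Apply it to $s$ variables of the form $\check R$. Once one of the $s$ time indices is fixed, connectedness and geometric decay make the sum over the others bounded. The joint cumulant is therefore $O(T^{1-s/2})$, uniformly in the nodes and shifts. In particular, all moments of $\Phi(u)$ and $\Phi$ are bounded.

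The covariance of a factor at shift $u$ and a factor at shift $u^*$ vanishes unless they involve the same pair $\{n,m\}$. In that case its modulus is at most $C\rho^{|u_n-u_m-u^*_n+u^*_m|}$ for some $\rho<1$. The average of this bound over $u,u^*$ is $O(K^{-1})$.

Now expand the covariance of the uncentred products at $u$ and $u^*$ into cumulants. Every term contains a cumulant joining the two products, and its other factors are bounded. The joining cumulant is $O(T^{-1/2})$ if its order is at least three, and is $O(K^{-1})$ on average otherwise. This proves (A.3).

By Lemma B.1, $\|\bar\Phi-\mathbb E\Phi\|_q\le C_qT^{-c}$ for every $q$, with $c$ independent of $q$. The same bound holds for $\mathbb E(\bar\Phi\mid\mathcal O)-\mathbb E\Phi$. The sign argument of Step 1, applied to at most $2r$ series, shows that $\mathbb E|\mathbb E(\Phi-\bar\Phi\mid\mathcal O)|$ is negligible. A union bound with large $q$ gives (A.2). ∎

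### Proof of Lemma 3.1

Continuity follows from dominated convergence, since $\phi_\ell(z)\ge\exp\{-\ell(|z|_1+\mathbb E|Z|_1)\}$ and the Gaussian norm $|Z|_1$ has all exponential moments. The values at zero are immediate. For $\ell>0$, we have $q_\ell>1$ because $|z-Z|_1$ is not constant.

Put $z_0=\mathbb E(YZ)/\omega$. Then $-\int z_0=1$, and $Z^\perp=Z-Yz_0$ is independent of $Y$. Differentiating the normal density of $Y$ gives the mean-shift identity (compare [18])

$$
h_\ell(z+sz_0)=-\omega\,\frac{\partial}{\partial s}\log\phi_\ell(z+sz_0). \tag{A.4}
$$

Since $\log\phi_\ell$ is $\ell$-Lipschitz, $|h_\ell|\le\omega\ell|z_0|_1$.

Prékopa's theorem [22] states that marginals of log-concave functions are log-concave. Apply it to finite truncations of a Gaussian series for $Z$ and pass to the limit. This shows that $s\mapsto\log\phi_\ell(z+sz_0)$ is concave. For $\ell>0$, it tends to $-\infty$ in both directions, so (A.4) is non-decreasing and non-constant in $s$. Conditioning on $Z^\perp$ gives $A(\ell)>0$. As $h_\ell(Z)$ is bounded and non-zero, it is not proportional to $Y$. Hence $A^2<\omega B$.

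For large $\ell$, let

$$
j_\ell(z)=\mathbb E\big(|z-Z|_1e^{-\ell|z-Z|_1}\big)\big/\phi_\ell(z)\le j_0(z).
$$

If $z$ is in the support of $Z$, the law of $Z$ tilted by $e^{-\ell|z-Z|_1}$ concentrates at $z$, and $j_\ell(z)\to0$. Therefore

$$
\mathbb E\{h_\ell(Z)-Y\}^2\le\mathbb E\,j_\ell(Z)^2\to0, \tag{A.5}
$$

which gives $A,B\to\omega$. By Cauchy–Schwarz, $\liminf_\ell q_\ell(z)\ge1/\mathbb P(|z-Z|_1\le\eta)$ for every $\eta>0$. The law of $Z$ has no atoms, so Fatou's lemma gives $Q\to\infty$.

We record one further consequence. Put $\bar h_\ell=h_\ell/\ell$, with limit

$$
\bar h_0(z)=-\mathbb E\,Y|z-Z|_1=\omega\,\partial_s\mathbb E|z+sz_0-Z|_1\big|_{s=0}.
$$

By convexity, $\bar h_0$ is also bounded, and non-decreasing and non-constant along $z_0$. The map $\ell\mapsto\bar h_\ell(Z)$ is continuous in $L^2$, and its values are non-zero and not proportional to $Y$. So, for each finite $\ell_0$,

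$$
\min_{\ell\le\ell_0}\mathbb E\,\bar h_\ell(Z)^2>0,\qquad
\min_{\ell\le\ell_0}\min_{u\in\mathbb R}\mathbb E\{Y-u\bar h_\ell(Z)\}^2>0. \tag{A.6}
$$

∎

### Proof of Theorem 3.1

We use the notation of Lemmas B.4 and B.5, with $\lambda=\ell M$ and $\mathbf H=W\mathbf Y$. Lemma B.4 gives existence and $\hat\alpha\overset p\to0$. Put

$$
\hat A=\frac{\mathbf Y'\mathbf H}N,\quad
\hat B=\frac{\|\mathbf H\|^2}N,\quad
\hat Q=\frac{k\|W\|_F^2}N,\quad
\hat b=\frac{\hat A}{\hat B+T\hat Q/(pk)},\quad
\hat g=\hat A\hat b .
$$

Then

$$
G^{-1}s=\hat b\,\mathbf 1/p,\qquad \|G^{-1/2}s\|^2=N\hat g\le\|\mathbf Y\|^2,\qquad G\succeq(NT/k)I_p .
$$

By Lemma B.5, $(\hat A,\hat B,\hat Q)\overset p\to(A,B,Q)$ uniformly on bounded intervals, and $\|\mathbf Y\|^2/N\overset p\to\omega$.

*(i)* Cauchy–Schwarz gives $\|\mathbf H\|^2\le\|W\|_F^2\|\mathbf Y\|^2$ and

$$
|\mathbf Y'\mathbf H|\le\|W\|_F\Big(\sum_n\sum_{m\sim n}Y_n^2Y_m^2\Big)^{1/2}=\|W\|_F\,O_p(\sqrt{Nk}).
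$$

If $Nk/T\to0$, then $G=T\|W\|_F^2\{I_p+o_p(1)\}$ and $G^{-1/2}s=o_p(1)$. Lemma B.3 gives $G^{-1/2}\zeta\overset d\to N(0,I_p)$, and Lemma B.4 gives the $\chi_p^2$ limit.

If $Nk/T\to\infty$, take $\ell=1$. Since $A(1)>0$, the quantity $N\hat g(1)$ has exact order $N\min(1,k/T)$ in probability. This diverges and dominates the squared norm of the other terms in (B.4), which is $O_p(1+N/T)$.

*(ii)* By Lemma B.4, uniformly in $\lambda$,

$$
\|\hat\beta(\lambda)\|\le\sqrt{k/(NT)}\,\{O_p(\sqrt N)+O^*(1)\}=O_p(\sqrt{k/T})+o_p(1).
$$

*(iii)* Here and in (iv), $N>k\ge cT$. Lemma B.4 therefore gives, uniformly in $\ell\in[0,\infty]$,

$$
\Delta/N=\hat g+o_p(1),\qquad \big\|G^{1/2}\{\hat\beta(\lambda)-\hat b\,\mathbf 1/p\}\big\|=o_p(\sqrt N). \tag{A.7}
$$

If $k/T\to\kappa$, then $\hat g\to g$ and $\hat b\to b$ in probability, uniformly on bounded intervals. Lemma B.5(a) gives $\sup_\ell|\hat A|=O_p(1)$ and

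$$
\sup_{\ell\ge\ell_0}\hat g(\ell)\le\frac{pk\,\sup_\ell\hat A(\ell)^2}{T\hat Q(\ell_0)} .
$$

Since $Q(\ell_0)\to\infty$, the convergence of $\hat g$ is uniform on $[0,\infty]$. The maximiser $\hat\ell$ therefore approaches $\Lambda$. The statements about $\hat\beta$ and $\|W(\hat\lambda)\|_F$ follow from (A.7), $G\succeq cNI_p$ and the convergence of $\hat Q$. For fixed $\lambda$, we have $\lambda/M\overset p\to0$ and $b(0)=0$.

*(iv)* For fixed $\ell>0$, we now have $\hat g(\ell)\overset p\to A(\ell)^2/B(\ell)$, and this limit tends to $\omega$ as $\ell\to\infty$. Also $\hat g\le\|\mathbf Y\|^2/N$. By (A.7), both $\hat g(\hat\ell)$ and $\Delta(\hat\lambda)/N$ tend to $\omega$. Hence, at $\ell=\hat\ell$,

$$
\frac{\|\mathbf Y-\hat b\mathbf H\|^2}N+\hat b^2\frac{T\hat Q}{pk}=\frac{\|\mathbf Y\|^2}N-\hat g\overset p\to0. \tag{A.8}
$$

Write $\mathbf H(\ell)=\mathbf H(0)+\ell\bar{\mathbf H}(\ell)$. Since $\mathbb E\|\mathbf H(0)\|^2=N\omega/k$ and $\hat Q\ge1$, (A.8) gives $\hat b^2\|\mathbf H(0)\|^2/N\overset p\to0$. Therefore

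$$
N^{-1}\|\mathbf Y-\hat b\hat\ell\,\bar{\mathbf H}(\hat\ell)\|^2\overset p\to0 .
$$

By Lemma B.5(c) and (A.6), this forces $\mathbb P(\hat\ell\le\ell_0)\to0$ for every $\ell_0$.

On $\{\hat\ell>\ell_0\}$, Lemma B.5(a) bounds $\|\mathbf H(\hat\ell)-\mathbf Y\|^2/N$ by $N^{-1}\sum_nJ_n(\ell_0)^2$. This converges to $\mathbb Ej_{\ell_0}(Z)^2$, which is arbitrarily small by (A.5). Thus $\|\mathbf H(\hat\ell)-\mathbf Y\|^2/N\overset p\to0$, and (A.8) yields $\hat b\overset p\to1$. Finally, (A.7) gives $|\mathbf 1'\hat\beta-\hat b|\,\|\mathbf H\|=o_p(\sqrt N)$, so $\mathbf 1'\hat\beta\overset p\to1$. ∎

### Proof of Theorem 3.2

Let $e_n$ and $\zeta$ be as in (B.3). In the normal equations for $(\tilde\alpha-\alpha^0,\tilde\beta)$, scale the own-lag columns by $(NT)^{-1/2}$ and the network columns by $(\sqrt T\|W\|_F)^{-1}$.

By Lemma B.2, the two diagonal blocks of the scaled Gram matrix have eigenvalues in $[c,C]$ with probability tending to one. The off-diagonal block is $O^*((NT)^{-1/2})$, and the scaled network score is $O^*(1)$.

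The own-lag score $\sum_n\langle x_n^j,e_n\rangle$ is a sum of independent terms with mean $O(1)$ and variance $O(T)$. After scaling, it is $O_p(1+\sqrt{N/T})$. Block inversion gives

$$
\tilde\alpha-\alpha^0=O_p(T^{-1/2}),\qquad
\tilde\beta=\hat\Psi^{-1}\zeta+O^*\big(T^{-1}\|W\|_F^{-1}\big). \tag{A.9}
$$

For $W(\lambda)$, these bounds are uniform in $\lambda$. Since $\|W(\lambda)\|_F\ge1$, this proves (ii).

For (i), Lemma B.2 and (A.9) give $\max_n|\hat\sigma_n^2/\sigma_n^2-1|\overset p\to0$. Put $s_1=\sum_{n,m}\sigma_m^2w_{n,m}^2$ and $s_2=\sum_{n,m}\sigma_n^2\sigma_m^2w_{n,m}^2$. Applying Lemma B.2 to $W$ and to $\operatorname{diag}(\sigma_n)W$ gives

$$
\hat\Psi=T_0s_1\{\Gamma+o_p(1)\},\qquad\hat\Omega=T_0s_2\{\Gamma+o_p(1)\}.
$$

Lemma B.3 and the Cramér–Wold device give $\zeta/\sqrt{T_0s_2}\overset d\to N(0,\Gamma)$. Substitution in (A.9) proves (i). ∎

### Proof of Corollary 3.1

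Let $\bar\zeta(W)=\zeta(W)/(\sqrt T\|W\|_F)$. Under the null, the Gaussian log-likelihood ratio is

$$
\vartheta'\bar\zeta(W^0)-\tfrac12\vartheta'\Gamma\vartheta+o_p(1).
$$

This follows from the first two paragraphs of the proof of Lemma B.3, because the trimmed times contribute $O(L/T)$ to the variance of the linear term.

By Lemma B.3, $\bar\zeta(W)$ and $\bar\zeta(W^0)$ are jointly asymptotically normal, with variances $\Gamma$ and cross-covariance $\varrho\Gamma$. Le Cam's third lemma [23, Example 6.7] gives $\bar\zeta(W)\overset d\to N(\varrho\Gamma\vartheta,\Gamma)$ under the alternative. The test statistic equals $\bar\zeta(W)'\Gamma^{-1}\bar\zeta(W)+o_p(1)$ under the null, and hence under the alternative by contiguity. ∎

### Proof of Proposition 4.1

Given the data, $\sqrt T\mu_n$ has law $N(\tau^2Y_n/\omega,\tau^2/\omega)$. Therefore

$$
\mathcal E(\hat{\mathbf X})=\frac{\tau^2}\omega+\frac1N\Big\|\frac{\tau^2}\omega\mathbf Y-\sqrt T\hat{\mathbf X}\Big\|^2. \tag{A.10}
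$$

For the sample means, $\sqrt T\hat{\mathbf X}=\mathbf Y$ and the limit is one. By Lemma B.4 and its proof, the own-lag coefficients in all the fitted models are $O_p(T^{-1})$. They contribute $o_p(\sqrt N)$ to $\sqrt T\hat{\mathbf X}$. In particular, the limit for the pooled autoregression is $\tau^2$.

Let $U_{t,n}=X_{t,n}-\bar X_n$ and $\mathbf r^j=\sqrt k\,W\mathbf U_{T+1-j}$. The network part of $\sqrt T\hat{\mathbf X}$ is

$$
(\mathbf 1'\hat\beta)\mathbf H+\sqrt{T/k}\sum_j\hat\beta_j\mathbf r^j .
$$

We claim that, uniformly in $\ell\le\ell_0$,

$$
N^{-1}\langle\mathbf r^i,\mathbf r^j\rangle\overset p\to1\{i=j\}Q(\ell),\qquad
N^{-1}\langle\mathbf r^j,\mathbf Y\rangle\overset p\to0,\qquad
N^{-1}\langle\mathbf r^j,\mathbf H\rangle\overset p\to0. \tag{A.11}
$$

Given $\mathcal O$, the series are independent uniform permutations of their values. Uniformly over nodes, $U_{t,n}$ has conditional mean zero, variance $1+o_p(1)$ and fourth moment $O_p(1)$. Its conditional covariances at distinct times are $O_p(T^{-1})$. So the conditional means in (A.11) have the stated limits.

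Let $c_{n,m}$ be the number of common neighbours of $n$ and $m$, so that $\sum_mc_{n,m}^2\le k^3$. Lemma B.5(b) gives $(WW')_{n,m}\le E_nE_mc_{n,m}/k^2$. Hence $\|W'W\|_F^2=\|WW'\|_F^2=O_p(N/k)$. The same bound on the weights gives $\|W'\mathbf Y\|^2+\|W'\mathbf H\|^2=O_p(N)$. The conditional variances in (A.11) are therefore at most

$$
O_p(1)\Big\{\frac{k^2}{N^2}\|W'W\|_F^2+\frac k{N^2}\big(\|W'\mathbf Y\|^2+\|W'\mathbf H\|^2\big)\Big\}=O_p(k/N).
$$

This proves pointwise convergence. The derivative bounds in Lemma B.5(b) give

$$
\int_0^{\ell_0}N^{-1}\big(\|\partial_\ell\mathbf r^j\|^2+\|\partial_\ell\mathbf H\|^2\big)\,d\ell=O_p(1),
$$

which supplies stochastic equicontinuity and proves (A.11).

By (A.7), (A.10) and (A.11), the excess error of the fit with exponent $\ell M$ converges, uniformly on bounded intervals, to

$$
\tau^2-\frac{2\tau^2}\omega bA+b^2\Big(B+\frac Q{p\kappa}\Big)=\tau^2-\frac{g(\ell)}\omega(\tau^2-1).
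$$

Evaluate this at $\hat\ell$, and at $\lambda/M\overset p\to0$ for fixed $\lambda$. ∎

## Appendix B. Lemmas

The first lemma is a standard form of hypercontractivity; compare [24].

**Lemma B.1.** *Under Assumption 1, every polynomial $P$ of degree at most $d$ in the variables $\xi_{t,n},\epsilon_{t,n}$ satisfies $\|P\|_q\le C_{d,q}\|P\|_2$ for $q\ge2$.*

*Proof.* By truncating the moving averages, it suffices to treat finitely many innovations $\epsilon_1,\epsilon_2,\dots$. Let $\psi_{i,a}$ be the orthonormal polynomial of degree $a\le d$ for the law of $\epsilon_i$. The lower bound on the density bounds its coefficients, so $\|\psi_{i,a}(\epsilon_i)\|_q\le C_{d,q}$. Write

$$
P-\mathbb EP=\sum_i\sum_{a=1}^d\psi_{i,a}(\epsilon_i)P_{i,a}(\epsilon_1,\dots,\epsilon_{i-1}),
$$

where $P_{i,a}$ has degree at most $d-a$. The terms indexed by $i$ are martingale differences. Burkholder's and Minkowski's inequalities give $\|P-\mathbb EP\|_q^2\le C\sum_{i,a}\|P_{i,a}\|_q^2$. By induction on $d$, this is at most $C\sum_{i,a}\|P_{i,a}\|_2^2=C\operatorname{Var}P$. ∎

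**Lemma B.2.** *In the setting of Proposition 2.1,*

$$
\max_n|\langle x_n^i,x_n^j\rangle-T_0\sigma_n^2\gamma(i-j)|=O^*(\sqrt T).
$$

*For every marginal network, with $v_n^j=\sum_mw_{n,m}x_m^j$,*

$$
\sum_n\langle x_n^i,v_n^j\rangle=O_p(\sqrt T\|W\|_F), \tag{B.1}
$$

$$
\sum_n\langle v_n^i,v_n^j\rangle=T_0\gamma(i-j)\sum_{n,m}\sigma_m^2w_{n,m}^2+O^*(\sqrt T\|W\|_F^2). \tag{B.2}
$$

*For $W(\lambda)$, both bounds hold uniformly in $\lambda\in[0,\infty]$, with $O^*$ in place of $O_p$.*

*Proof.* Each variable in the first display has $L^2$ norm $O(\sqrt T)$. Lemma B.1 and a union bound give the first claim.

The left side of (B.1) is $\sqrt{T_0}\,S(a)$ with $\|a\|=\|W\|_F$. The left side of (B.2) is

$$
\sum_m(W'W)_{m,m}\langle x_m^i,x_m^j\rangle+\sqrt{T_0}\sum_{m\ne q}(W'W)_{m,q}R^{ij}_{m,q},
$$

and $\|W'W\|_F\le\|W\|_F^2$. For each even $r$, Proposition 2.1 shows that, with probability tending to one, $\mathbb E\{S(a)^r\mid\mathcal O\}\le C_r\|a\|^r$ for all $a$. This proves (B.1) and (B.2). Taking $r$ large gives the $O^*$ bounds simultaneously for polynomially many marginal networks.

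Each non-zero $w_{n,m}(\lambda)$ is log-concave in $\lambda$, and so has total variation at most two. The path $W(\lambda)$ therefore has length at most $2N^2$ in the entrywise $\ell_1$ norm. It has an $\mathcal O$-measurable $1/N$-net of at most $2N^3+1$ points.

Moving to the nearest net point changes $W'W$ by at most $2/N$ in that norm, since the rows of $W$ sum to one. Moreover, $\max|R^{ij}_{n,m}|=O_p(N)$ and $\|W(\lambda)\|_F\ge1$. The bounds thus extend from the net to the whole path. ∎

Define the centred innovations and the network score by

$$
e_n=x_n^0-\sum_{j=1}^p\alpha_j^0x_n^j,\qquad \zeta_j(W)=\sum_{n,m}w_{n,m}\langle e_n,x_m^j\rangle . \tag{B.3}
$$

**Lemma B.3.** *In the setting of Proposition 2.1, let $W^{(1)},\dots,W^{(p)}$ be $\mathcal O$-measurable matrices with zero diagonals, not all zero. Put*

$$
\mathsf s^2=\sum_{i,j}\Gamma_{ij}\sum_{n,m}\sigma_n^2\sigma_m^2w^{(i)}_{n,m}w^{(j)}_{n,m}.
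$$

*Then $\Xi=\sum_j\zeta_j(W^{(j)})/(\sqrt{T_0}\,\mathsf s)\overset d\to N(0,1)$.*

*Proof.* First let the matrices be non-random and scaled so that $\mathsf s=1$. Their Frobenius norms are then bounded. With $\boldsymbol\nu_t=\sum_jW^{(j)}\boldsymbol\xi_{t-j}$, the statistic $\Xi$ differs by $O(T^{-1/2})$ in $L^2$ from the martingale $T_0^{-1/2}\sum_{t\in\mathcal T}\boldsymbol\epsilon_t'\boldsymbol\nu_t$. The variables $\boldsymbol\epsilon_t'\boldsymbol\nu_t$ have bounded fourth moments, by Lemma B.1.

Their conditional variances $\sum_n\sigma_n^2\nu_{t,n}^2$ have mean one and bounded second moment. Truncating the moving averages at lag $d$ approximates them, within $C\rho^d$ in $L^2$ for some $\rho<1$, by a $(d+p)$-dependent sequence. Their time average therefore tends to one. The martingale central limit theorem [25, Corollary 3.1] gives $\Xi\overset d\to N(0,1)$.

By Lemma B.1, all moments of $\Xi$ converge as well. The sequence of matrices was arbitrary, so this convergence is uniform over matrices with $\mathsf s=1$.

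For $\mathcal O$-measurable matrices, Proposition 2.1 now shows that each $\mathbb E(\Xi^r\mid\mathcal O)$ converges in probability to the corresponding normal moment. Every subsequence has a further subsequence along which all these moments converge almost surely. The normal law is determined by its moments, so the conditional laws converge along it. Taking expectations completes the proof. ∎

**Lemma B.4.** *Under Assumption 2, use the full window and $W=W(\lambda)$. Put*

$$
\mathbf H=W\mathbf Y,\qquad G=\|\mathbf H\|^2\mathbf 1\mathbf 1'+T\|W\|_F^2I_p,\qquad s=(\mathbf Y'\mathbf H)\mathbf 1 .
$$

*Uniformly in $\lambda\in[0,\infty]$, we have $G^{1/2}\hat\beta(\lambda)=\{I_p+o_p(1)\}\mathsf t$ and $\Delta(\lambda)=\{1+o_p(1)\}\|\mathsf t\|^2$, where*

$$
\mathsf t=G^{-1/2}(s+\zeta)+O_p(\sqrt{N/T})+o_p(1). \tag{B.4}
$$

*Also uniformly, $G^{-1/2}\zeta=O^*(1)$ and $\hat\alpha(\lambda)=O_p\{(NT)^{-1/2}+T^{-1}\}$. A global minimiser exists with probability tending to one.*

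*Proof.* Given $\mathcal O$, the variables $U_{t,n}=X_{t,n}-\bar X_n$ are centred and independent over $n$. They are bounded by the $\mathcal O$-measurable quantity $\max_{t,n}|U_{t,n}|=O^*(1)$. Apply Hoeffding's inequality to each row of $W$, on the net from Lemma B.2. This gives $\max_t\|W\mathbf U_t\|=O^*(\|W\|_F)$ uniformly in $\lambda$.

Let $\mathbf y^j$ be $\sqrt{T_0}$ times the window average of $\mathbf X_{t-j}$. Then

$$
\mathbf y^j=\sqrt{T_0/T}\,\mathbf Y-T_0^{-1/2}\sum\mathbf U_t,
$$

where the sum is over the $p$ omitted times. In particular, $\|\mathbf y^j-\mathbf Y\|=O_p(\sqrt{N/T})$.

If $\beta'G\beta=1$, then $|\mathbf 1'\beta|\,\|\mathbf H\|\le1$ and $\|\beta\|\le(\sqrt T\|W\|_F)^{-1}$. Uniformly over such $\beta$,

$$
\Big\|\sum_j\beta_jW\mathbf y^j-(\mathbf 1'\beta)\mathbf H\Big\|=O^*(T^{-1}). \tag{B.5}
$$

Let $\mathsf x_j\in\mathbb R^{NT_0}$ stack the uncentred lag-$j$ observations. Put $\mathsf X=(\mathsf x_1,\dots,\mathsf x_p)$, and let $\mathsf N$ contain the $p$ network regressors. The inner product of any two columns is their centred inner product plus the inner product of the corresponding vectors $\mathbf y^j$ or $W\mathbf y^j$. So (B.2) and (B.5) give

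$$
G^{-1/2}\mathsf N'\mathsf NG^{-1/2}=I_p+o_p(1),
$$

$$
G^{-1/2}\mathsf N'\mathsf x_i=G^{-1/2}\Big\{s+\Big(\sum_n\langle x_n^i,v_n^j\rangle\Big)_{j=1}^p\Big\}+O_p(\sqrt{N/T}).
$$

The vector of sums equals $\zeta$ when $i=0$. By (B.1), its contribution is $O^*(1)$ for every $i$. Since $\|G^{-1/2}s\|\le\|\mathbf Y\|$, we obtain $G^{-1/2}\mathsf N'\mathsf X=O_p(\sqrt N)+O^*(1)$.

Independence over nodes gives $\mathsf X'\mathsf X=NT\{I_p+o_p(1)\}$ and $\mathsf X'\mathsf x_0=O_p(N+\sqrt{NT})$. The pooled autoregressive coefficients are therefore $O_p\{(NT)^{-1/2}+T^{-1}\}$.

Projecting $\mathsf X$ out changes $G^{-1/2}\mathsf N'\mathsf NG^{-1/2}$ by $o_p(1)$, and changes $G^{-1/2}\mathsf N'\mathsf x_0$ by $O_p(\sqrt{N/T})+o_p(1)$. The partitioned regression formula gives the claims about $\hat\beta(\lambda)$ and $\Delta(\lambda)$. The bound on $\hat\alpha(\lambda)=(\mathsf X'\mathsf X)^{-1}\mathsf X'\{\mathsf x_0-\mathsf N\hat\beta(\lambda)\}$ follows.

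With probability tending to one, the design has full rank for all $\lambda$. Then $\Delta$ is continuous on $[0,\infty]$ and attains its maximum. ∎

**Lemma B.5.** *Under Assumption 2, $M\overset p\to\infty$. For $\lambda=\ell M$, put*

$$
H_n=\sum_mw_{n,m}Y_m,\qquad \bar H_n=\frac{H_n(\ell)-H_n(0)}\ell,\qquad
J_n=\sum_mw_{n,m}V_{n,m},\qquad Q_n=k\sum_mw_{n,m}^2,
$$

*with $\bar H_n(0)$ defined by continuity.*

*(a) We have $|H_n-Y_n|\le J_n$. The function $J_n$ is non-increasing in $\ell$, and $J_n(0)$ has bounded moments. The function $Q_n\ge1$ is non-decreasing in $\ell$.*

*(b) Fix $\ell_0<\infty$ and let $E_n=k^{-1}\sum_{m\sim n}e^{(\ell_0+2)V_{n,m}}$. Each moment of $E_n$ is bounded for large $T$. For $\ell\le\ell_0$,*

$$
kw_{n,m}\le E_n,\qquad |\partial_\ell H_n|\le E_n,\qquad k\sum_m(\partial_\ell w_{n,m})^2\le4E_n^2 .
$$

*(c) Uniformly in $\ell\le\ell_0$, the averages over $n$ of the entries of $(Y_n,H_n,\bar H_n,J_n,Q_n)$, and of their pairwise products, converge in probability to the corresponding moments of $(Y,h_\ell(Z),\bar h_\ell(Z),j_\ell(Z),q_\ell(Z))$.*

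*Proof.* Put $Z_n=\sqrt T(\hat F_n-F)$. Then $Y_n=-\int Z_n$ and $V_{n,m}=|Z_n-Z_m|_1\ge|Y_n-Y_m|$.

By [17, Theorem 2.1], the empirical process of an independent sample from $F$ converges weakly in $L^1(\mathbb R)$ to $\mathbb B\circ F$ when $\int\sqrt{F(1-F)}<\infty$. Translation is continuous in $L^1$, and $\{F(\cdot-u)-F\}/u\to-f$ in $L^1$ as $u\to0$. Hence $Z_n\overset d\to Z$. The range of $Y_m$ over the $k\to\infty$ neighbours of one node diverges in probability, so $M\overset p\to\infty$.

The $L^1$ norm of the empirical process of the innovations has mean at most $\int\sqrt{F(1-F)}$. Its Doob martingale increments are bounded by $(|\epsilon_{t,n}|+\mathbb E|\epsilon|)/\sqrt T$. At any fixed argument and for large $T$, each has conditional moment generating function at most $1+C/T$. The level adds at most $\sqrt T|\mu_n|$ to the norm. Thus, for every $a$,

$$
\limsup_T\mathbb Ee^{a|Z_n|_1}<\infty. \tag{B.6}
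$$

This gives the moment bounds in (a) and (b).

Write $w_{n,m}\propto e^{-\ell\psi(V_{n,m})}$, where $\psi(v)=M\log(1+v/M)$. This function is increasing, and $0\le v-\psi(v)\le v^2/(2M)$. With covariances taken under the weights of row $n$,

$$
\partial_\ell J_n=-\operatorname{Cov}_w\{V,\psi(V)\}\le0,\qquad
\partial_\ell H_n=-\operatorname{Cov}_w\{Y_m-Y_n,\psi(V)\}.
$$

Also, $\log Q_n=\Upsilon(2\ell)-2\Upsilon(\ell)$ for the convex function $\Upsilon(\ell)=\log\{k^{-1}\sum_{m\sim n}e^{-\ell\psi(V_{n,m})}\}$. This proves (a).

Jensen's inequality gives $kw_{n,m}\le e^{-\Upsilon(\ell)}\le E_n$. The weights decrease with distance, so $\sum_mw_{n,m}V_{n,m}^2\le k^{-1}\sum_{m\sim n}V_{n,m}^2\le E_n$. Together with $|\partial_\ell w_{n,m}|\le w_{n,m}(V_{n,m}+J_n)$, this proves (b).

For (c), each of $H_n$, $\partial_\ell H_n$, $J_n$ and $Q_n$ is a rational function of finitely many averages over the neighbours of $n$. The denominators are powers of $e^{\Upsilon(\ell)}\ge1/E_n$. Replacing $\psi(V)$ by $V$ changes these averages by $O_p(1/M)$.

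By weak convergence and (B.6), the neighbours' $Z_m$ can be coupled with independent copies of $Z$ so that the differences tend to zero in every $L^q$. The summands are locally Lipschitz with polynomial growth. The uniform law of large numbers over compact sets of $(\ell,z)$, and the tightness of $Z_n$, therefore give

$$
\sup_{\ell\le\ell_0}\big\|(H_n,\partial_\ell H_n,J_n,Q_n)-(h_\ell,\partial_\ell h_\ell,j_\ell,q_\ell)(Z_n)\big\|\overset p\to0,
$$

with probability bounds that do not depend on $n$. By (a), (b) and (B.6), the convergence holds in every $L^q$. Integrating the derivative gives the same conclusion for $\bar H_n$.

The averages in (c) may thus be replaced by averages of functions of the independent variables $Z_n$. These functions are jointly continuous in $(\ell,z)$ and bounded by $Ce^{C|z|_1}$. A second application of the uniform law of large numbers proves (c). ∎
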